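# Word Equations with Local Names: Deciding Nominal Unification Modulo Associativity and Scope Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equational reasoning in languages with binders needs unification modulo the laws that move those binders. We consider one associative, non-commutative operator, with or without a unit, and one binder that commutes with itself, disappears when vacuous, and extends its scope over either argument of the operator. We prove that solvability of nominal unification problems modulo these laws is decidable in exponential space. Problems may contain freshness constraints, permutations, abstractions and arbitrary free function symbols. This extends Makanin's theorem on word equations to words with local names. A solution can keep arbitrarily many local names alive at once. The main step shows that a minimal solution keeps at most exponentially many alive, which allows a reduction to word equations with regular constraints.

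## 1. Introduction

This paper is about solving equations between expressions whose binders can be discarded, exchanged and moved. Such laws govern quantifiers in logic, restriction in process calculi and the allocation of names in sequential programs. In nominal syntax they read as follows, where $a\#X$ says that $a$ is not free in $X$:

$$
\begin{array}{lrl}
(\mathrm V)& a\#X\vdash& \nu[a]X\approx X\\
(\mathrm E)& \vdash& \nu[a]\nu[b]X\approx\nu[b]\nu[a]X\\
(\mathrm S_1)& a\#X\vdash& \nu[a](X*Y)\approx X*\nu[a]Y\\
(\mathrm S_2)& a\#Y\vdash& \nu[a](X*Y)\approx(\nu[a]X)*Y.
\end{array}
$$

The operator over which scopes extend is usually associative, and often has a unit:

$$
(\mathrm A)\ \vdash (X*Y)*Z\approx X*(Y*Z),\qquad (\mathrm U)\ \vdash 1*X\approx X\approx X*1.
$$

We write $\mathcal L$ for the theory of all these identities, and $\mathcal L^+$ for the theory without $1$ and (U). Neither includes commutativity of $*$.

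Laws (V), (E) and (S₁), with $\forall$ for $\nu$ and $\wedge$ for $*$, are the leading examples in the nominal narrowing framework of Fernández, Nantes-Sobrinho and Santaguida [8]. That framework orients part of a theory and needs a unification algorithm for the rest. Its authors point out that the scarcity of such algorithms blocks further progress, and that constraint-based deduction needs only a test for solvability.

A test for $\mathcal L$ must at least decide word equations, which is Makanin's theorem [12]. It must also handle solutions containing unboundedly many bound names, matched across an equation by an unknown bijection. We show that such a test exists.

> **Main result (Theorem 3).** Solvability of nominal unification problems modulo $\mathcal L$, and modulo $\mathcal L^+$, is decidable in exponential space. All symbols other than $*$, $1$ and $\nu$ are free, and $\nu$ is always applied to an abstraction.

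### 1.1. Local Names At a Glance

The *width* of a word is the largest number of names that occur on both sides of some point in it. In the examples we write $*$ as juxtaposition.

**Example 1.** Under $b\#X$, the equation
$$\nu[b]\big(a\,b\,((a\ b)\cdot X)\big)\approx\nu[b]\big(((b\ c)\cdot X)\,b\,c\big)$$
has the solutions $X=\nu[b_1]\cdots\nu[b_n](a\,b_1\,b_1\,b_2\,b_2\cdots b_n\,b_n\,c)$. They contain arbitrarily many names but have width at most one.

Words of bounded width can be coded over a finite alphabet. The difficulty is that solutions need not have bounded width.

**Example 2.** The equation $\nu[a](a\,X)\approx\nu[a](X\,a)$ has the solutions
$$X=\nu[b_1]\cdots\nu[b_n](b_1\cdots b_n\ a\ b_1\cdots b_n)$$
of width $n$. Each side becomes the square of a word of $n+1$ distinct bound names. The atom $a$ displayed on the left corresponds to the name $b_1$ hidden inside $X$ on the right.

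We prove that very wide solutions are never needed. Join consecutive occurrences of each name by an *arc*. In a shortest solution, arcs have few different lengths. Large width therefore gives many overlapping arcs of one length, and the equations force the region under them to be periodic.

We then give new names to the occurrences deep inside such regions, keeping the identifications between occurrences near their ends or outside them. The equations shift these regions, so they do not preserve depth. Most of the proof is spent finding a depth threshold at which this does no harm.

### 1.2. Organisation of the paper

Section 2 fixes notation. Section 3 removes free symbols and abstractions, §4 proves the width bound, and §5 gives the decision procedure. We discuss related work in §6 and conclude in §7.

## 2. Preliminaries

### 2.1. Nominal Syntax and Unification

Terms are given by
$$t::=a\mid\pi\cdot X\mid[a]t\mid f(t_1,\dots,t_n)\mid 1\mid t*t\mid\nu[a]t,$$
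where $a$ is an atom, $X$ a variable, $\pi$ a finite permutation of atoms and $f$ a free symbol. Substitution may capture atoms, and $(\pi\cdot X)\sigma=\pi\cdot(X\sigma)$. We write $\mathrm{fn}(t)$ for the set of free atoms of a ground term, and $o$ for the closed term $[a]a$.

On ground terms, $\approx$ is the congruence generated by $\alpha$-equivalence and those instances of the identities whose freshness conditions hold. It preserves the left-to-right sequence of free atom occurrences. Hence it preserves $\mathrm{lst}(t)$, the list of free atoms in order of first occurrence. It also preserves *height*, the nesting depth of a term when $*$, $1$ and $\nu[a]$ are not counted.

**Definition 1.** A *unification problem* is a finite set of equations $s\approx^? t$ and constraints $a\#X$. A *solution* is a ground substitution $\sigma$ with $s\sigma\approx t\sigma$ for each equation and $a\notin\mathrm{fn}(X\sigma)$ for each constraint.

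Solutions in [8] may contain variables under a freshness context. Replacing those variables by $o$ gives a ground solution, so the two notions of solvability agree.

### 2.2. Words with Local Names

Let $S$ be a nominal set, and write $\mathrm{fn}$ for its support function. A *$\nu$-word* over $S$ is an expression $\nu B.w$, with $w\in S^*$ and $B\subseteq\mathrm{fn}(w)$, taken up to renaming of the bound atoms $B$.

The product of two $\nu$-words renames their bound atoms apart and concatenates. The operation $\nu a$ binds $a$ if it is free, and otherwise does nothing. Any equivariant map from $S$ to the $\nu$-words over $S'$ extends to a *homomorphism*: a map on $\nu$-words that commutes with products, $\nu$ and permutations, and introduces no free atoms.

A *letter* is a ground term $a$, $[a]t$ or $f(t_1,\dots,t_n)$. We identify two letters if, after $\alpha$-conversion, they have the same head and $\approx$-equal arguments.

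**Lemma 1.** Ground terms modulo $\mathcal L$ correspond bijectively to $\nu$-words over letters. The same holds for $\mathcal L^+$, its letters, and non-empty $\nu$-words.

*Proof.* Interpret $*$, $1$ and $\nu$ by the operations on $\nu$-words. Every ground term is equal to one of the form $\nu[a_1]\cdots\nu[a_k](m_1*\cdots*m_n)$, where the $m_i$ are letters and the $a_j$ are distinct atoms free in the product. By (E) and $\alpha$-conversion, two such forms with the same interpretation are $\approx$-equal.

Conversely, equality of interpretations contains $\alpha$-conversion and the instances of the identities. It is preserved by $*$ and $\nu$ by definition. It is preserved by the formation of letters because it implies $\approx$. So it contains $\approx$. ∎

### 2.3. Word Equations

We use one external result.

**Theorem 1** ([7, 13]; decidability is due to [16]). Satisfiability of finite systems of word equations with regular constraints on the variables is in PSPACE. The alphabet and the nondeterministic automata defining the constraints are part of the input.

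## 3. From Nominal Problems to Basic Systems

Given a finite set $\Gamma$ of symbols with arities, a *token* is an expression $K(a_1,\dots,a_r)$, where $K\in\Gamma$ has arity $r$ and the $a_i$ are atoms.

**Definition 2.** A *basic system* has a finite set $A$ of atoms, a set $\Gamma$ as above, sets $A_X\subseteq A$ and $\Gamma_X\subseteq\Gamma$ for each variable $X$, and finitely many constraints
$$X=YZ,\qquad X=\nu a.Y,\qquad X=\pi\cdot Y,\qquad X=w.$$
Only atoms of $A$ appear in these, and $w$ is either empty or one token with pairwise distinct atoms. A *solution* satisfies the constraints by assigning to each $X$ a $\nu$-word over tokens, with symbols in $\Gamma_X$ and free atoms in $A_X$.

The reduction follows the combination method of Baader and Schulz [2]. Let $\mathcal P$ be a unification problem and $A$ the set of atoms it mentions. Introduce a variable for every subterm. This gives basic constraints and *letter constraints* $X_i=g_i(\bar Y_i)$, where $g_i$ is an atom, an abstraction former $[a]\_$, or a free symbol. Initially $A_X$ consists of those $a\in A$ for which $a\#X$ is not in $\mathcal P$.

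Guess the following data.

1. A partition of the letter constraints into linearly ordered classes.
2. For each $i$, a list $\bar a_i$ of distinct atoms of $A$. We require $\bar a_i=(a)$ if $g_i=a$, and $a\notin\bar a_i$ if $g_i=[a]\_$.
3. For $i,j$ in the same class, a permutation $\pi_{ij}$ of $A$ sending $\bar a_i$ to $\bar a_j$ and $g_i$ to $g_j$.

Take a nullary symbol $K_0$ and a symbol $K_c$ for each class $c$, all initially allowed in every variable. For each $i$ in class $c$:

- replace the letter constraint by $X_i=K_c(\bar a_i)$;
- for each $Y$ in $\bar Y_i$, remove from $A_Y$ the atoms that are neither in $\bar a_i$ nor abstracted by $g_i$, and remove from $\Gamma_Y$ the symbols $K_d$ with $d\ge c$;
- for each $j$ in class $c$, add the constraints $\bar Y_j=\pi_{ij}\cdot\bar Y_i$.

For $\mathcal L^+$ we also force every variable $X$ introduced so far to be non-empty. Take a set $A'$ of $|A|$ new atoms, guess a token $w$ with distinct atoms from $A\cup A'$, and add $X=\nu A'.(wX')$. Break this into basic constraints using new unrestricted variables.

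Every guess produces a basic system of polynomial size.

**Lemma 2 (Completeness).** If $\mathcal P$ is solvable, so is one of these basic systems.

*Proof.* Let $\sigma$ be a solution. Replacing free occurrences of atoms outside $A$ by $o$ preserves $\approx$ and commutes with instantiating $\mathcal P$. So assume that all free atoms of $\sigma$ lie in $A$.

Put $i,j$ in one class if $X_i\sigma$ and $X_j\sigma$ lie in one permutation orbit. Order the classes by height, breaking ties arbitrarily, and let $\bar a_i=\mathrm{lst}(X_i\sigma)$. Within a class, every permutation sending $\bar a_i$ to $\bar a_j$ sends $X_i\sigma$ to $X_j\sigma$. Choose $\pi_{ij}$ to match the abstracted atoms as well. Then $\bar Y_j\sigma=\pi_{ij}\cdot\bar Y_i\sigma$.

Map each letter $m$ in the orbit of class $c$ to $K_c(\mathrm{lst}(m))$, and all other letters to $K_0$. This map is equivariant and extends to a homomorphism $h$. The letters of $\bar Y_i\sigma$ have smaller height than $X_i\sigma$, so $h\circ\sigma$ satisfies the restrictions as well as the constraints. For $\mathcal L^+$, take for $w$ the first token of $h(X\sigma)$, naming its bound atoms in $A'$. ∎

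**Lemma 3 (Soundness).** If one of these basic systems is solvable, so is $\mathcal P$.

*Proof.* Let $\tau$ be a solution. We define an equivariant map $h$ from tokens to letters, together with its homomorphic extension, by induction on the classes. Send $K_0$, and every token with a repeated atom, to $o$. For a class $c$, fix a member $i$ and put
$$h(K_c(\pi\cdot\bar a_i))=\pi\cdot g_i(h(\bar Y_i\tau)).$$
The right side uses $h$ only on $K_0$ and earlier classes. It depends only on $\pi\cdot\bar a_i$, by the restrictions on the sets $A_Y$.

The assignment $h\circ\tau$ satisfies the original basic constraints and the freshness constraints. For $j$ in class $c$,
$$h(X_j\tau)=\pi_{ij}\cdot g_i(h(\bar Y_i\tau))=g_j(h(\bar Y_j\tau)),$$
so it satisfies the letter constraints. In the case of $\mathcal L^+$, all these values and all arguments of letters are non-empty. Lemma 1 now gives a solution of $\mathcal P$. ∎

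## 4. The Width of Minimal Solutions

Fix a solvable basic system. Let $N\ge2$ bound its numbers of constraints, variables, atoms and symbols, and all arities. Put $M=N^2$.

### 4.1. Arcs and Transport

We write a token $K(a_1,\dots,a_r)$ on $r+1$ consecutive positions. The first holds $K$ and the others hold *names*, which may be free or bound.

**Definition 3.** An *arc* is a pair $(x,y)$, with $x<y$, of consecutive occurrences of one name. Its *length* is $y-x$. A *gap* is a half-integer $z$, and the arc *covers* it if $x<z<y$. The *width* of a $\nu$-word is the largest number of arcs covering one gap.

A solution is *minimal* if the total length of its values is least and, subject to this, the total number of arcs is least. Fix a minimal solution and identify each variable with its value.

A constraint $X=YZ$ gives two *embeddings*, of $Y$ as a prefix and of $Z$ as a suffix of $X$. The gap between their images is its *cut*. A constraint $X=\nu a.Y$ or $X=\pi\cdot Y$ gives one embedding, the identity on positions. An arc covering a cut belongs to an atom free in both factors. Hence:

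$$\text{at most $N$ arcs cover a cut, and there are at most $M$ pairs of a cut and an arc covering it.}\tag{1}$$

To *transport* a position is to apply a sequence of embeddings and inverses of embeddings to it. The positions that can be transported along a given sequence form an interval. On that interval, transport is a translation that preserves and reflects arcs.

**Lemma 4.** Every arc can be transported to an arc that covers a cut. In particular, arcs have at most $M$ different lengths.

*Proof.* We use the deletion argument of Plandowski and Rytter [14]. Suppose some token occurrence cannot be transported to the token of a constraint $X=w$. Delete it and all its transports. This preserves all constraints and restrictions, contradicting minimality.

So the left end of any arc can be transported into such a token $w$. As $w$ contains no arc, there is a first step at which the right end cannot follow. Just before this step, the arc covers a cut. Now apply (1). ∎

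It therefore suffices to treat one length at a time.

**Proposition 1.** Suppose that no gap of any value is covered by more than $W$ arcs of length less than $\ell$. Put
$$L=240N^5,\qquad R=6^{L+1}(W+2N).$$
Then every gap is covered by fewer than $(R+9)M$ arcs of length $\ell$.

The proof occupies §§4.2–4.4. Throughout, we assume for a contradiction that some gap is covered by at least $(R+9)M$ arcs of length $\ell$.

### 4.2. Chains

Order the arcs of length $\ell$ in each value from left to right.

**Definition 4.** A *chain* is a maximal set of at least $N+2$ consecutive arcs of length $\ell$ in which every $N+2$ consecutive arcs cover a common gap. An arc of a chain has a *left index* and a *right index*, counted from $1$ at the respective ends. The *span* of a set of arcs is the least interval containing them.

If two sets with the covering property in this definition share more than $N$ arcs, their union also has the property. Distinct chains therefore share at most $N$ arcs.

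**Lemma 5.** Let $X=YZ$ be a constraint.

1. The image of a chain of $Y$ lies in a unique chain of $X$. That chain has at most $N$ further arcs, all at its right end and all covering the cut. The same holds for $Z$, at the left end.
2. At most one chain of $Y$ and one chain of $Z$ gain arcs in this way.
3. Every chain of $X$ with at least $2N+2$ arcs arises in this way.

*Proof.* No chain of $X$ has one arc entirely to the left of the cut and another entirely to its right. Otherwise take the last arc of the first kind and the first arc of the second. The arcs between them cover the cut, so there are at most $N$ of these. The two chosen arcs then lie among $N+2$ consecutive arcs of the chain and must cover a common gap, which is impossible.

Thus all but at most $N$ arcs of a chain lie in one factor, and the others cover the cut. Together with maximality, this gives items 1 and 3. A chain of $Y$ that gains arcs contains the last arc of length $\ell$ in $Y$, and only one chain does so. The argument for $Z$ is symmetric. ∎

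Form a multigraph whose vertices are the chains of all values. For each embedding $\iota:Y\to X$ and chain $C$ of $Y$, put an edge from $C$ to the chain containing $\iota(C)$. Call the edge *special* if the chain gains arcs. There are at most $2N$ special edges.

Traversing an edge forwards adds a number between $0$ and $N$ to the left index of every arc, and likewise for the right index. Traversing it backwards subtracts these numbers. An arc of the chain can be transported exactly when both its indices stay positive.

The total changes along a walk are its *left drift* and *right drift*. Their sum is the change in the size of the chain. At most $N$ edges change left indices and at most $N$ change right indices, so:

$$\text{on a walk that repeats no edge, both drifts have absolute value at most }M.\tag{2}$$

Let $C_0$ be the chain containing the arcs of our assumption, and let $\mathcal C$ be its connected component. By (2), every chain in $\mathcal C$ has at least $(R+7)M$ arcs. In particular, item 3 of Lemma 5 applies to it.

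**Lemma 6.** The component $\mathcal C$ has a simple cycle $\gamma$ with left drift $-s$ and right drift $s$, where $1\le s\le M$.

*Proof.* Take an arc of $C_0$ with both indices greater than $M+N$, and transport it as in Lemma 4. By Lemma 5, the transport follows a walk in $\mathcal C$, at whose end one index of the arc is at most $N$. So one drift of this walk exceeds $M$ in absolute value.

The two drifts of a cycle are opposite. If they vanished on all simple cycles, our walk would have the drifts of a simple path, contrary to (2). So some simple cycle has non-zero drift. Orient it suitably and apply (2). ∎

### 4.3. Periodic Zones

Fix a chain $C_1$ on $\gamma$. By (2), transport around $\gamma$ is defined on the span of the arcs of $C_1$ with both indices greater than $M$. It lowers left indices by $s$, so it is a translation by $-\delta$ for some $\delta>0$.

For any $C\in\mathcal C$, call an arc of $C$ *regular* if both its indices exceed $2M$. Along a simple path to $C_1$, the regular arcs are transported to arcs with both indices greater than $M$. Hence regular arcs that are $s$ places apart have left ends at distance $\delta$. It follows that, for regular arcs,

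$$\text{adjacent left ends are at most $\delta$ apart, and left ends $M$ places apart are at least $\delta$ apart.}\tag{3}$$

**Definition 5.** The *zone* of $C\in\mathcal C$ is the span $[\lambda,\rho]$ of its arcs with both indices greater than $3M$.

**Lemma 7.** Zones have the following properties.

1. If $x,y,x-\delta,y-\delta\in[\lambda-\delta,\rho+\delta]$, then $(x,y)$ is an arc if and only if $(x-\delta,y-\delta)$ is.
2. $\ell>R\delta$ and $\rho-\lambda\ge\ell+R\delta$.
3. The zones in one value are disjoint, and a position lies in the span of at most three chains of $\mathcal C$.
4. Let $\iota:Y\to X$ be an embedding. Every zone of $X$ that meets $\iota(Y)$ is contained in it, and the edges match these zones bijectively with those of $Y$. Each contains the image of its partner and exceeds it by at most $N\delta$ at either end. It equals that image if the edge is not special.

*Proof.* *Item 1.* By (3), the interval lies in the span of the regular arcs. Transport it to $C_1$ and use the translation around $\gamma$.

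*Item 2.* The first and last arcs defining a zone are at least $RM$ places apart, which gives the second inequality by (3). Among the arcs of our assumption there are two regular arcs $RM$ places apart. Their left ends differ by at least $R\delta$, and by less than $\ell$.

*Item 3.* Let $p_1<p_2<\cdots$ be the left ends of all arcs of length $\ell$ in a value. Suppose a chain $C$ ends with arc number $j$ and a later chain $C'$ exists. Maximality of $C$ gives $p_{j+1}\ge p_{j-N}+\ell$. The arcs defining the zone of $C$ have numbers less than $j-N$. Those defining the zone of $C'$ have numbers greater than $j$, as the chains share at most $N$ arcs. So the zones are disjoint.

Now take four chains of $\mathcal C$ in one value, in order. The span of the first ends before the zone of the second ends. The span of the fourth starts after the zone of the third starts. Hence the first and fourth spans are disjoint.

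*Item 4.* This follows from Lemma 5. An edge moves each end of a zone outwards by at most $N\le M$ arcs. These arcs are regular, so (3) applies. ∎

The next lemma says that few names connect the inside of a zone with its surroundings.

**Lemma 8.** At most $38M^2$ names occur both in $[\lambda+N\delta,\rho-N\delta]$ and outside a given zone $[\lambda,\rho]$.

*Proof.* We bound by $19M^2$ the number of these names that occur to the left of $\lambda$. The other side is symmetric, with $\gamma$ reversed.

Let $\alpha$ be the first arc defining the zone, so its left end is $\lambda$. Follow a simple path to $C_1$ and then go repeatedly around $\gamma$. The left index of $\alpha$ is at most $4M+1$ on arrival and drops in each round. So within $4M+1$ rounds there is a first step at which $\alpha$ cannot be transported. Call it the *last step*.

Right indices increase in each complete round. By (2), they never fall more than $2M$ below their initial values. Thus, before the last step, the whole interval $[\lambda,\rho]$ is transported and stays in the span of the current chain.

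At the last step $\alpha$ covers a cut at the left end of the chain, and the arc $N$ places after $\alpha$ lies to the right of that cut. By (3), the cut separates the image of $\lambda$ from the image of $[\lambda+N\delta,\rho]$.

Each name being counted has an arc $(x,x')$ with $x<\lambda\le x'\le\rho$. Transport this arc along the same walk. There are two cases.

- The arc survives until the last step. Then the name occurs on both sides of the last cut. This happens for at most $N$ names.
- The arc fails at an earlier step. As $x'$ is transported at that step, the arc covers a cut, and its right end lies in the span of the current chain. There are at most $M$ choices of cut and arc by (1), and then at most three choices of chain by Lemma 7. The walk leaves each chain at most $4M+2$ times. At a given step, different names give different arcs. So this happens for at most $3M(4M+2)$ names.

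The total is at most $N+3M(4M+2)\le19M^2$. ∎

### 4.4. Detaching Deep Occurrences

Call an arc *short* if its length is at most $W\delta$. Short arcs have length less than $\ell$. A *cluster* is a maximal set of occurrences of one name connected by short arcs; it may be a single occurrence.

**Lemma 9.** Let $(x,y)$ be an arc contained in a zone $[\lambda,\rho]$, and suppose it is not short. Then:

1. $y-x\ge\ell$;
2. the cluster beginning at $y$ has no position in $(y+W\delta,\rho]$.

*Proof.* Suppose $W\delta<y-x<\ell$. By items 1 and 2 of Lemma 7, the zone contains $W+1$ translates of this arc, spaced $\delta$ apart. They cover a common gap, contrary to the hypothesis on $W$.

For item 2, note that $y\ge\lambda+\ell>\lambda+2W\delta$. Suppose a path of short arcs leads from $y$ to a position in $(y+W\delta,\rho]$. For $0\le i\le W$, its translate by $-i\delta$ contains a short arc covering $y+\frac12$. No short arc ends at $y-i\delta$, because it would lie in the zone and translate to a short arc ending at $y$. So these $W+1$ paths lie in different clusters, again contrary to the hypothesis on $W$. ∎

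The *depth* of a position $x$ in a zone $[\lambda,\rho]$ is $\min(x-\lambda,\rho-x)$. Positions outside all zones have depth $0$. The depth $d(Q)$ of a cluster $Q$ is the least depth of its positions.

For an embedding $\iota:Y\to X$ and a cluster $Q$ of $Y$, let $Q^\iota$ be the cluster of $X$ containing $\iota(Q)$. If $Q^\iota\ne\iota(Q)$, then a short arc with an end in $\iota(Q)$ covers the cut, and no zone crosses the cut. Item 4 of Lemma 7 therefore gives two possibilities:

$$
\begin{aligned}
&Q^\iota\ne\iota(Q)\quad\text{and}\quad d(Q),\,d(Q^\iota)\le W\delta;\quad\text{or}\\
&Q^\iota=\iota(Q)\quad\text{and}\quad d(Q)\le d(Q^\iota)\le d(Q)+N\delta.
\end{aligned}\tag{4}
$$

**Choosing the threshold.** Consider the zone $[\lambda,\rho]$ of the source of a special edge. Call a name occurring in it *exposed* if it is free or is one of the names counted in Lemma 8. There are at most $39M^2$ exposed names. For each, record three numbers:

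- the distance from $\lambda$ to its first occurrence in the zone;
- the distance from its last occurrence in the zone to $\rho$;
- the distance to $\rho$ from the last position in the zone at which one of its clusters begins, if there is one.

Over all special edges we record at most $2N\cdot39M^2\cdot3\le L$ numbers. For $t=6^i(W+2N)\delta$ with $0\le i\le L$, the intervals $(t/2,3t]$ are disjoint. Choose such a $t$ for which no recorded number lies in $(t/2,3t]$. Then

$$(W+2N)\delta\le t,\qquad 6t\le R\delta<\ell.\tag{5}$$

A cluster is *deep* if its depth exceeds $t$, and *shallow* otherwise. By (4), embeddings map deep clusters onto deep clusters. A shallow cluster can become deep, but only in the following situation.

**Lemma 10.** Let $\iota:Y\to X$ be an embedding and $Q$ a shallow cluster of $Y$ such that $Q^\iota$ is deep. Then the name of $Q$ is bound in $Y$, and all its other clusters are deep.

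*Proof.* By (4), $Q^\iota=\iota(Q)$. As $t\ge W\delta$, this cluster lies in a single zone. By Lemma 7, $Q$ lies in the corresponding zone $[\lambda,\rho]$ of $Y$. The edge between them is special, since the depth changes. Moreover,
$$N\delta\le t/2\le t-N\delta<d(Q)\le t.$$

Let $a$ be the name of $Q$. Let $\lambda+u$ and $\rho-v$ be its first and last occurrences in the zone. The depth of a shallow cluster of $a$ contained in the zone is the distance from $\lambda$ to its first position, or from its last position to $\rho$. In the first case $a$ has no earlier occurrence in the zone: the intervening arc would have length at most $t<\ell$ and be short by Lemma 9. The second case is symmetric. So such a cluster either begins at $\lambda+u$ and has depth $u$, or ends at $\rho-v$ and has depth $v$.

If $a$ were exposed, $d(Q)$ would be a recorded number in $(t/2,t]$. Hence $a$ is not exposed. It occurs at depth at least $N\delta$, so it is bound and all its occurrences lie in the zone.

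Suppose $a$ has a second shallow cluster. Then the two clusters have depths $u$ and $v$, so
$$u,v\le t,\qquad u+v>t/2.$$
Let $y$ be the first position of the last cluster of $a$. The arc ending at $y$ lies in the zone and is not short. Lemma 9 gives
$$y\ge\lambda+u+\ell,\qquad v\le\rho-y\le v+W\delta.$$

Choose $i$ with $u<i\delta\le u+\delta$, and translate all occurrences of $a$ by $-i\delta$. By item 1 of Lemma 7, we obtain consecutive occurrences of a name $a'$. The first of them lies in $[\lambda-\delta,\lambda)$. The position $y'=y-i\delta$ begins a cluster of $a'$ and satisfies
$$y'\ge\lambda+\ell-\delta,\qquad t/2<\rho-y'\le2t+(W+1)\delta\le3t.$$
Thus $y'$ has depth at least $N\delta$, and $a'$ is exposed. Since $\rho-y'<\ell$, Lemma 9 shows that no later cluster of $a'$ begins in the zone. So $\rho-y'$ was recorded, contrary to the choice of $t$. ∎

*Proof of Proposition 1.* In every value, give each deep cluster its own new bound name. We claim that the result is a solution.

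No symbol changes and no free atom is introduced, so the restrictions hold. A value fixed by a constraint $X=w$ has no arcs, hence no zones, and is unchanged.

Let $\iota:Y\to X$ be an embedding. By (4), every deep cluster of $X$ that meets $\iota(Y)$ is the image of a cluster of $Y$. The new value of $Y$ can equally be obtained by giving new bound names to exactly those clusters $Q$ for which $Q^\iota$ is deep. Indeed, these include all deep clusters of $Y$. By Lemma 10, each additional cluster is already the sole carrier of a bound name once the deep clusters have been renamed. Renaming it is an $\alpha$-conversion.

Consequently, the same sets of positions receive new bound names on both sides of each constraint. In a product, each set lies within one factor. This operation commutes with products, $\nu$ and permutations, which proves the claim.

Finally, consider the arc $(\lambda,\lambda+\ell)$ of any zone. By Lemma 9, the cluster beginning at $\lambda+\ell$ has no position in $(\lambda+\ell+W\delta,\rho]$. By Lemma 7 and (5), this interval has length at least $5t$, so no short arc jumps over it. The cluster is therefore deep, and we have separated it from position $\lambda$.

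We have split at least one name and merged none. The number of arcs is the number of name occurrences minus the number of names. So the new solution has the same length and fewer arcs, contradicting minimality. ∎

Lemma 4 and Proposition 1 together give the bound we need.

**Theorem 2 (Bounded Width).** Every value in a minimal solution of a basic system has width at most
$$k(N)=2N\big(6^{L+2}M\big)^{M}=2^{O(N^7)}.$$

*Proof.* Treat the at most $M$ arc lengths in increasing order, starting with $W=0$. Including the next length raises $W$ by at most $(R+9)M$. This multiplies $W+2N$ by at most $6^{L+2}M$. ∎

## 5. Deciding $\mathcal L$-unification

It remains to find solutions of bounded width. We use a code in which each operation on $\nu$-words changes only boundedly many letters.

**Lemma 11.** Given a basic system with size bound $N$ and a number $k$, one can nondeterministically construct a system of word equations with regular constraints, in time polynomial in $(k+2)^N$. Some outcome is satisfiable if and only if the basic system has a solution whose values have width at most $k$.

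*Proof.* Read a $\nu$-word from left to right, keeping the list of *pending* arcs, those that have begun but not ended. The most recently begun comes first. The *code* of the $\nu$-word records at each position:

- its symbol, or the fact that it holds a name;
- whether an arc begins there;
- the rank in the pending list of the arc that ends there, if any;
- a mark $a$, if it is the first occurrence of the free atom $a$.

The code determines the $\nu$-word. For width at most $k$, it uses an alphabet of size polynomial in $N$ and $k$.

Define the *explicit code* in the same way, except that only arcs of bound names are considered and every occurrence of a free atom is marked. It also determines the $\nu$-word. The explicit code of a product is the concatenation of the explicit codes of its factors.

A deterministic automaton $\mathcal A$ recognises the codes of $\nu$-words of width at most $k$ with free atoms in $A$. It stores the position within the current token and the number of pending arcs. For each atom of $A$, it also stores the rank of its pending arc, or that the atom is unseen or finished. So it has $O(N(k+2)^{N+1})$ states. This information lets it output the explicit code letter by letter.

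Take a word variable $\widehat X$ for each $X$. Constrain it by $\mathcal A$, and restrict its letters according to $A_X$ and $\Gamma_X$. A constraint $X=w$ fixes $\widehat X$.

For $X=\nu a.Y$ or $X=\pi\cdot Y$, the code of $X$ comes from that of $Y$ by erasing or permuting marks. There are at most $N$ marked letters. Guess them, and write both codes as products of the appropriate letters and common variables constrained to contain no marks.

Now consider $X=YZ$, and compare the code of $YZ$ with the concatenation of the codes of $Y$ and $Z$. Each atom free in both factors creates one new arc $(x,y)$. This changes the code at $x$ and $y$. It also changes the ranks of the arcs $(x',y')$ of $Y$ with $x'<x<y'$, of which there are at most $k$. Nothing else changes. The two words therefore differ in at most $N(k+2)$ positions.

Guess $p+q\le N(k+2)$ and letters $c_i,c_i',d_j,d_j'$, and write
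$$
\begin{aligned}
\widehat Y&=U_0c_1U_1\cdots c_pU_p,\qquad \widehat Z=V_0d_1V_1\cdots d_qV_q,\\
\widehat X&=U_0c'_1U_1\cdots c'_pU_p\,V_0d'_1V_1\cdots d'_qV_q,
\end{aligned}
$$
with new variables $U_i,V_j$.

The constraint $X=YZ$ can be checked by running two copies of $\mathcal A$ in parallel and comparing their outputs. One reads $\widehat X$. The other reads $\widehat Y$, restarts, and reads $\widehat Z$. Guess the states of this product automaton at both ends of each $U_i$ and $V_j$. Check the initial and final states, the restart, and the transitions on the displayed letters. Constrain each $U_i$ and $V_j$ to lead between its guessed states when read by both copies. These constraints are regular.

Every solution of the resulting system decodes to a solution of the basic system. Conversely, every solution of width at most $k$ supplies successful guesses. ∎

**Theorem 3.** For terms as in §2.1, solvability of nominal unification problems modulo $\mathcal L$, and modulo $\mathcal L^+$, is decidable in exponential space.

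*Proof.* Guess a basic system as in §3; its size bound $N$ is polynomial in the input. Apply Lemma 11 with $k=k(N)$, obtaining word equations and automata of size $2^{N^{O(1)}}$. Decide them by Theorem 1. The procedure is correct by Lemmas 2, 3 and 11 and Theorem 2. Enumerating the guesses removes the nondeterminism within exponential space. ∎

In particular, the applicability of the narrowing relation of [8] becomes decidable for these theories.

**Corollary 1.** Let $\mathcal E$ be $\mathcal L$ or $\mathcal L^+$, and let $\mathcal R$ be the equivariant closure of a finite set of nominal rules. It is decidable whether a term-in-context $\Delta\vdash s$ admits an $\mathcal R,\mathcal E$-narrowing step.

*Proof.* A step exists exactly when some subterm of $s$ unifies with the left side of a rule, subject to $\Delta$ and the rule's freshness context. Solvability is invariant under renaming atoms. Up to renamings that fix the atoms of $\Delta$ and $s$, each rule has finitely many variants. Apply Theorem 3 to each variant and subterm. ∎

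## 6. Related Work

Nominal unification is due to Urban, Pitts and Gabbay [17]. Its extension to commutativity [1] concerns an identity that does not move binders. Equivariant unification [5] allows unknown permutations, but compares terms up to $\alpha$-equivalence only. The narrowing procedure of [8] allows binder identities and assumes a unification algorithm for those left unoriented. We know of no earlier decision procedure for unification modulo associativity together with the scope laws.

Makanin [12] proved word equations decidable and Schulz [16] added regular constraints. Polynomial-space algorithms appear in [7, 10, 13]. The closest predecessor of Theorem 3 is the work of Diekert and Elder [6] on twisted word equations, where given permutations of a finite alphabet act on the variables. Twisting accounts for suspensions $\pi\cdot X$ over a fixed set of atoms. It does not account for restriction, which creates new names in every copy of a variable.

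Our $\nu$-words are the words with restriction studied by Gabbay and Ciancia [9], and the $\nu$-strings of Kozen, Mamouras, Petrişan and Silva [11]; see also [15]. That work concerns languages and automata, not the solution of equations.

Besides the techniques credited in §3 and Lemma 4, we use two established ideas. Linking each occurrence to the previous one comes from Baker's parameterised matching [3]. Ranking pending arcs by recency is a form of move-to-front coding [4]. Theorem 2 plays a role similar to the bound on the exponent of periodicity in Makanin's algorithm, although its main step keeps the length of a solution and changes its names.

## 7. Conclusion and Future Work

Solvability of nominal unification is decidable for one associative operator and one binder subject to the exchange, vacuity and scope laws, with all other symbols free. The reason is that a solvable problem always has a solution that keeps a computably bounded number of names alive at each point.

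The procedure does not describe all unifiers, which can have unbounded width by Example 2. It also does not handle disequations, since splitting names can make different values equal. Both extensions deserve study. We do not know whether the width bound can be made polynomial, or whether the problem lies in PSPACE, as ordinary word equations do.
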